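# Calmness of Constraint Systems: Converse Slope Conditions via Subdistance Functionals

Claude

*Autonomous unpublished manuscript*

**Abstract.** A known sufficient condition for the calmness of a constraint system $g(x)\in C$ requires that the composition of $g$ with some subdistance functional for $C$ have positive strict outer slope. This paper asks whether the freedom to choose the functional makes the condition necessary for calmness under right-hand side perturbations. For an arbitrary closed set $C$ in a Banach space, the answer is affirmative if $g$ is strictly differentiable. Distances to $C$ in explicit equivalent norms suffice, and they yield the exact calmness modulus. The condition remains necessary if $g$ differs from a linear operator by a mapping whose Lipschitz modulus, multiplied by the calmness modulus, is less than $1/2$. In finite dimensions it is also necessary for every piecewise affine $g$. At the value $1/2$, the existence of a suitable functional becomes algorithmically undecidable, already for calm piecewise polynomial equations.

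*Keywords:* Calmness, metric subregularity, strict outer slope, subdistance functional, renorming, piecewise affine mapping, undecidability

*Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C31, 03D35

## 1. Introduction

Calmness is among the weakest stability properties of a constraint system that still provide error bounds, multiplier rules and exact penalties. A set-valued mapping $\Phi$ between metric spaces is *calm* at a point $(\bar p,\bar x)$ of its graph if, for some $\kappa>0$,
$$\operatorname{dist}(x,\Phi(\bar p))\le\kappa\, d(p,\bar p)$$
for all $(p,x)$ in the graph near $(\bar p,\bar x)$. The infimum of such $\kappa$ is denoted by $\operatorname{clm}\Phi(\bar p,\bar x)$.

Let $g:\mathbb X\to\mathbb Y$ be a continuous mapping between real Banach spaces, let $C\subseteq\mathbb Y$ be closed, and let $\bar x\in Z=g^{-1}(C)$. The present paper deals with the system
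$$(\mathcal{CS})\qquad g(x)-p\in C,\qquad p\in\mathbb Y,$$
and with its solution mapping $S$. Write $d_C$ for the distance to $C$ and set
$$\sigma=\liminf_{x\to\bar x,\ x\notin Z}\frac{d_C(g(x))}{d_Z(x)} .$$
The standard equivalence between calmness and metric subregularity (see [5, Section 3H]) gives $\operatorname{clm}S(\mathbf 0,\bar x)=1/\sigma$. Thus $S$ is calm at $(\mathbf 0,\bar x)$ exactly when $\sigma>0$.

A basic way of proving that $\sigma>0$ is to bound from below the slope of $d_C\circ g$ at infeasible points near $\bar x$ (see [1, 7, 9]). Uderzo [15, Theorem 2.1] showed that $d_C$ may be replaced here by any *subdistance functional for $C$*. This is a continuous function $\psi:\mathbb Y\to[0,+\infty)$ which vanishes only on $C$ and satisfies $\psi\le d_C$ on some enlargement of $C$. He also noted that the resulting condition is not necessary for the calmness of a parameterized system $f(p,x)\in C$, his example being $x^2=p^4$. In that example, however, the unperturbed equation has $\sigma=0$. The condition involves only the unperturbed system and always implies $\sigma>0$, so the following question remains.

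> If $\sigma>0$, is there a subdistance functional for which the slope condition holds? Can the value of $\sigma$ be recovered in this way?

For the choice $\psi=d_C$, converse results are known under convexity assumptions or their relaxations. The slope condition is exact for convex functions [7] and, in finite dimensions, for lower-$\mathrm C^1$ functions [11], which covers smooth $g$ and convex $C$. Dual characterizations under subsmoothness are given in [16], and recent formulas for smooth convex inequalities in [4]. Without such assumptions, exact criteria use nonlocal slopes [7, 10]. Indeed, the choice $\psi=d_C$ fails for a polynomial mapping and a union of two subspaces (Example 2.3 below).

If the auxiliary function could be chosen on $\mathbb X$, a multiple of $d_Z$ would do. The difficulty is that $\psi$ lives on $\mathbb Y$, so it must decrease along $g$ from all points of a fibre at once. In this respect $\psi$ is a counterpart, for vector-valued mappings, of the desingularizing functions studied in [3].

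The answer given here has three parts. The first two assume nothing on $C$ beyond closedness. Let $\rho$ be the supremum of the strict outer slopes obtainable from subdistance functionals, and measure the nonsmoothness of $g$ by
$$\nu=\inf\{\operatorname{lip}(g-A)(\bar x):\ A:\mathbb X\to\mathbb Y\text{ linear and bounded}\},$$
where $\operatorname{lip}$ denotes the infimum of the Lipschitz constants on neighbourhoods of $\bar x$.

*Part 1:* for $g$ Lipschitz near $\bar x$ one has $\sigma-2\nu\le\rho\le\sigma$, and the lower estimate is sharp. For strictly differentiable $g$, calmness is therefore equivalent to the classical slope condition in a suitable equivalent norm of $\mathbb Y$.

*Part 2:* for piecewise affine $g$ between Euclidean spaces, $\sigma>0$ implies $\rho>0$, whatever the value of $\nu$.

*Part 3:* for piecewise polynomial equations with $\sigma=1$ and $\nu=1/2$, no algorithm can distinguish $\rho=0$ from $\rho=1$.

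Section 2 fixes the notation and recalls the direct result. Section 3 constructs the functionals needed for Parts 1 and 2. The main theorems are stated and proved in Section 4.

## 2. The slope condition and its best constant

Closed balls are denoted by $\mathrm B(x,r)$, and $a_+=\max\{a,0\}$. The convention $\inf\varnothing=+\infty$ is in force. The *strong slope* of $\varphi:\mathbb X\to\mathbb R$ at $x$ is
$$|\nabla\varphi|(x)=\limsup_{x'\to x}\frac{(\varphi(x)-\varphi(x'))_+}{\|x'-x\|}.$$
If $\psi$ is a subdistance functional for $C$, then $\psi\circ g$ is continuous and vanishes exactly on $Z$. Its *strict outer slope* at $\bar x$ is therefore
$$\rho_\psi=\overline{|\nabla(\psi\circ g)|}^{>}(\bar x)=\liminf_{x\to\bar x,\ x\notin Z}|\nabla(\psi\circ g)|(x).$$
The condition of [15, Theorem 2.1] reads $\rho_\psi>0$, and $\rho=\sup_\psi\rho_\psi$.

The following standard consequence of Ekeland's principle [6] will be used twice.

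**Lemma 2.1.** *Let $\varphi:\mathbb X\to[0,+\infty)$ be continuous, let $F\subseteq\mathbb X$ be closed, and let $x_0\in F$ and $\gamma>0$. Suppose that $|\nabla\varphi|(x)>\gamma$ at every $x\in\mathrm B(x_0,\varphi(x_0)/\gamma)$ with $\varphi(x)>0$. Then there is $x_1\in F$ such that*
$$\gamma\|x_1-x_0\|\le\varphi(x_0)-\varphi(x_1)$$
*and either $\varphi(x_1)=0$ or $x_1$ lies on the boundary of $F$.*

**Proof.** Ekeland's principle gives $x_1\in F$ which satisfies the inequality and minimizes $\varphi+\gamma\|\cdot-x_1\|$ on $F$. If $x_1$ is interior to $F$, then $|\nabla\varphi|(x_1)\le\gamma$, whence $\varphi(x_1)=0$. $\square$

For the system $(\mathcal{CS})$, the result of [15] takes the following form.

**Proposition 2.2.** *One has $\rho\le\sigma$.*

**Proof.** Let $0<\gamma<\rho_\psi$. For $x_0$ near $\bar x$, Lemma 2.1 with $F=\mathbb X$ gives $\gamma d_Z(x_0)\le\psi(g(x_0))\le d_C(g(x_0))$. $\square$

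**Example 2.3 (Failure of the distance function).** With Euclidean norms, let $g(t,s)=(s,0,t^2)$, $\bar x=(0,0)$ and
$$C=\{y\in\mathbb R^3:\ y_1=y_3\}\cup\mathbb R\,(0,1,2).$$
Then $Z=\{s=t^2\}$ and
$$d_C(g(t,s))=\min\Big\{|s-t^2|/\sqrt2,\ \sqrt{s^2+t^4/5}\Big\}.$$
Since $d_Z(t,s)\le|s-t^2|\le\sqrt6\,d_C(g(t,s))$, one has $\sigma>0$. Near a point $(t,0)$ with $t\ne0$ the minimum equals its second term, so the slope at that point is $2|t|/\sqrt5$. Hence $\rho_{d_C}=0$.

## 3. Tools for the construction of subdistance functionals

### 3.1. A family of equivalent norms

Given a bounded linear operator $A:\mathbb X\to\mathbb Y$ and $\mu>0$, define
$$\|y\|_\mu=\inf_{u\in\mathbb X}\{\mu\|u\|+\|y+Au\|\}.$$
This is a norm on $\mathbb Y$, and $\|y\|_\mu\le\|y\|\le\max\{1,\|A\|/\mu\}\|y\|_\mu$. The distance to $C$ in this norm is
$$\psi_\mu(y)=\inf_{u\in\mathbb X}\{\mu\|u\|+d_C(y+Au)\}.\tag{1}$$
It is a subdistance functional for $C$ and is $1$-Lipschitz in the original norm. Formula (1) is the Pasch–Hausdorff envelope (see [14, Example 9.11]) taken along $A$.

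**Lemma 3.1.** *If $\psi_\mu(y)<d_C(y)$, then the function $v\mapsto\psi_\mu(y+Av)$ has strong slope at least $\mu$ at $\mathbf 0$.*

**Proof.** Choose $u_k$ with $\mu\|u_k\|+d_C(y+Au_k)\le\psi_\mu(y)+k^{-2}$. No subsequence of $(u_k)$ tends to $\mathbf 0$, since this would give $d_C(y)\le\psi_\mu(y)$. So $\|u_k\|>1/k$ for large $k$. Put $v_k=u_k/(k\|u_k\|)$. Then $\|v_k\|=1/k$ and
$$\psi_\mu(y+Av_k)\le\mu\|u_k-v_k\|+d_C(y+Au_k)\le\psi_\mu(y)-\mu k^{-1}+k^{-2}.\qquad\square$$

### 3.2. Cells of a piecewise linear mapping

In this subsection $\mathbb X$ and $\mathbb Y$ are Euclidean and $\bar x=\mathbf 0$. The continuous mapping $g$ is assumed to be linear on each of finitely many convex polyhedral cones covering $\mathbb X$. In particular $g(\mathbf 0)=\mathbf 0\in C$.

Consider a finite set of linear forms of norm one which spans the dual of a Euclidean space. The *cell* $[y]$ of a point $y$ consists of the points at which every form has the same sign ($-$, $0$ or $+$) as at $y$. It is a convex cone, open in its linear span.

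Write $p\preceq y$ if $p$ belongs to the closure of $[y]$. This means that every form not vanishing at $p$ has the same sign at $p$ and at $y$. In that case all points $(1-\lambda)p+\lambda y$ with $0<\lambda\le1$ lie in $[y]$. Let $\delta(p)$ be the least nonzero absolute value of the forms at $p$, with $\delta(\mathbf 0)=+\infty$. Then
$$\|y-p\|<\delta(p)\quad\Longrightarrow\quad p\preceq y.\tag{2}$$

Fix such a set of forms on $\mathbb X$ so that $g$ is linear on the closure $\overline T$ of every cell $T$. Each $g(T)$ is the relative interior of a polyhedral cone, so it is described by finitely many homogeneous linear equations and strict inequalities. Hence one can fix a set of forms on $\mathbb Y$ so that every $g(T)$ is a union of cells.

A point $p\in\mathbb Y$ will be called *$K$-accessible from $x$* if there is $u\in\mathbb X$ with $\|u\|\le K\|p-g(x)\|$ and
$$g(x+\lambda u)=g(x)+\lambda(p-g(x))\quad\text{for all small }\lambda>0 .$$

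**Lemma 3.2.** *Suppose that $\sigma>0$. Then there are $K\ge1$ and $r>0$ with the following properties:*

$(a_1)$ *for every $x$, every $p\preceq g(x)$ is $K$-accessible from $x$;*

$(a_2)$ *for every $y\in\mathrm B(\mathbf 0,r)\setminus C$ there is $v\preceq y$ with $\|v-y\|\le Kd_C(y)$ such that either $v\in C$, or there is a finite set $C_0\subseteq C$ for which*

- *$v\preceq c$ and $\|c-v\|\le Kd_C(y)$ for all $c\in C_0$;*
- *from every $x\in g^{-1}(v)$ some point of $C_0$ is $K$-accessible.*

**Proof.** $(a_1)$ Let $T=[x]$. Since $g(T)\supseteq[g(x)]$, the vector $p-g(x)$ belongs to the span of $g(T)$. It is thus the image of some $u\in\operatorname{span}T$ under the linear extension of $g|_T$. There are finitely many cells, so $u$ can be chosen with $\|u\|\le K\|p-g(x)\|$ for a uniform $K$. Finally, $x+\lambda u\in T$ for small $\lambda$.

$(a_2)$ By Hoffman's theorem [8], the distance to the solution set of a consistent system of linear equations and inequalities is at most the residual times a constant depending only on the matrix. This gives a constant $K_0$ with two properties:

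- for every $v\neq\mathbf 0$ in $\mathbb Y$ there is $v'\preceq v$, lying in a cell of smaller dimension, with $\|v'-v\|\le K_0\delta(v)$;
- for every cell $T$ of $\mathbb X$, every $y'\in g(\overline T)$ has a preimage in $\overline T$ of norm at most $K_0\|y'\|$.

For the first property, project $v$ onto the intersection of $\overline{[v]}$ with the kernel of a form realizing $\delta(v)$.

Let $L\ge1$ be a Lipschitz constant of $g$, and let $\kappa>0$ satisfy $d_Z\le\kappa\,d_C\circ g$ near $\mathbf 0$. For each pair of cells $(T,E)$ with $\{\mathbf 0\}\ne E\subseteq g(T)$, fix a unit vector $w\in T$ with $g(w)\in E$. Let $\delta_0\in(0,1]$ be a lower bound of the finitely many numbers $\delta(w)$, and put $K_1=2L\kappa/\delta_0$.

Start from $v=y$. As long as $v\notin C$ and $\delta(v)\le K_1d_C(v)$, replace $v$ by the point $v'$ above. Each step moves $v$ by at most $K_0K_1d_C(v)$, and there are at most $\dim\mathbb Y$ steps. The final point satisfies $v\preceq y$ and $\|v-y\|\le K_2d_C(y)$, with $K_2$ independent of $y$. If $v\in C$ the proof is complete. Otherwise $v\ne\mathbf 0$ and
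$$\delta(v)>K_1d_C(v).\tag{3}$$

Let $T$ be a cell with $v\in g(T)$, let $w$ be the vector fixed for $(T,[v])$, and put $\theta=\delta(v)/(2L)$. Then $v-\theta g(w)\in[v]\subseteq g(T)$. This point has a preimage $x_1\in\overline T$ with $\|x_1\|\le2K_0\|v\|$. The point $x'=x_1+\theta w$ lies in $T$ and, by (3), satisfies
$$g(x')=v,\qquad \|x'\|\le(2K_0+1)\|v\|,\qquad \delta(x')\ge\theta\delta_0>\kappa d_C(v).$$
Since $\|v\|\le(1+K_2)r$, the error bound applies at $x'$ if $r$ is small enough. So there is $x''\in Z$ with $\|x''-x'\|\le\kappa d_C(v)$. Put $c_T=g(x'')\in C$ and $u=x''-x'$. Then
$$\|c_T-v\|\le L\kappa d_C(v)<\delta(v),\qquad\|u\|\le\kappa\|c_T-v\|.$$
By (2), $x'\preceq x''$ and $v\preceq c_T$.

For every $x\in T$ one has $x+\lambda u\in[x'']$ for small $\lambda>0$. Indeed, a form vanishing on $T$ has the same value at $u$ and at $x''$, and every other form has the same nonzero sign at $x$ and at $x''$. As $g$ is linear on $\overline{[x'']}\supseteq T$, it follows that
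$$g(x+\lambda u)=g(x)+\lambda(c_T-v).$$
Thus $c_T$ is $\kappa$-accessible from every $x\in T\cap g^{-1}(v)$. Take for $C_0$ the set of all the points $c_T$. Since $d_C(v)\le(1+K_2)d_C(y)$, it remains only to enlarge $K$. $\square$

The next lemma turns these moves into a continuous function which has descent at every infeasible point and is small at one prescribed point.

**Lemma 3.3.** *Suppose that $\sigma>0$ and let $K,r$ be as in Lemma 3.2. Let $y_0\in\mathrm B(\mathbf 0,r)\setminus C$, $D=Kd_C(y_0)$ and $M\ge1$. Then there is a continuous $\phi:\mathbb Y\to[0,+\infty)$, positive outside $C$, such that:*

$(a_1)$ *$\phi(y_0)\le2D$, and $\phi\ge M(d_C-3D)$ on $\mathbb Y$;*

$(a_2)$ *$|\nabla(\phi\circ g)|(x)\ge1/K$ for every $x\notin Z$.*

**Proof.** Take $v$ and $C_0$ for $y_0$ from Lemma 3.2, with $C_0=\varnothing$ if $v\in C$. Let $\Gamma\subseteq\mathbb Y\times\mathbb R$ be the union of the segment from $(y_0,D+\|y_0-v\|)$ to $(v,D)$ and the segments from $(v,D)$ to $(c,0)$, $c\in C_0$. The first segment may reduce to a point. Along every nondegenerate segment the $\mathbb Y$-component moves, and the height decreases at rate at least $1$ per unit of length in $\mathbb Y$.

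Let $V$ be the finite set of endpoints. For constants $M<M_1<M_2$, set
$$\phi(y)=\min\Big\{M\|y\|,\ \min_{(p,\beta)\in V}\big(\beta+M_1\|y-p\|\big),\ \min_{(p,\beta)\in\Gamma}\big(\beta+M_2\|y-p\|\big)\Big\}.$$
Call $p$ the *apex* of the corresponding term, the apex of the first term being $\mathbf 0$. The function $\phi$ is continuous and vanishes only on $C_0\cup\{\mathbf 0\}$. The endpoint above $y_0$ gives $\phi(y_0)\le 2D$, and every apex satisfies $d_C(p)\le3D$. This proves $(a_1)$.

The constants can be chosen so that, at every $y$, the minimum is attained by a term whose apex satisfies $p\preceq y$. There are three cases.

For the first term, $\mathbf 0\preceq y$ always holds.

If a term of the second kind attains the minimum, comparison with the first term gives $(M_1-M)\|y-p\|\le M\|p\|$. Since $V$ is finite, (2) gives $p\preceq y$ once $M_1$ is large. Fix such an $M_1$.

Otherwise the minimum is attained at some $(p,\beta)\in\Gamma\setminus V$. Let $(p',\beta')$ be a nearest endpoint of its segment and $(p'',\beta'')$ the other one. Comparison with the term of the second kind at $(p',\beta')$ gives
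$$(M_2-M_1)\|y-p\|\le(M_1+K')\|p-p'\|,$$
where $K'$ is the largest rate of change of the height on the segments. Write $p=(1-\lambda)p'+\lambda p''$ with $0<\lambda\le1/2$. The points $p',p''$ are comparable under $\preceq$, so no form $\xi$ has opposite signs at them. Therefore
$$|\xi(p)|\ge\lambda(|\xi(p')|+|\xi(p'')|).$$
Hence $\delta(p)\ge\alpha\|p-p'\|$, with $\alpha>0$ depending only on $\Gamma$ and the forms. For large $M_2$, (2) again gives $p\preceq y$.

Now let $x\notin Z$ and $y=g(x)$, and let $p\preceq y$ be the apex of a minimizing term. It suffices to find a point $p^*\ne y$, $K$-accessible from $x$, such that
$$\phi(y+\lambda(p^*-y))\le\phi(y)-\lambda\|p^*-y\|,\qquad0\le\lambda\le1.\tag{4}$$
If $p\ne y$, take $p^*=p$ and use Lemma 3.2$(a_1)$.

If $p=y$, then $(y,\phi(y))\in\Gamma$, because $y\neq\mathbf 0$. When $y=v$, take for $p^*$ a point of $C_0$ which is $K$-accessible from $x$. When $y\ne v$, take the $\mathbb Y$-component of the lower endpoint of a segment containing $(y,\phi(y))$. This point differs from $y$, since $y\notin C$. It satisfies $p^*\preceq y$, since $v\preceq y_0$ and $v\preceq c$ for $c\in C_0$, so it is $K$-accessible. In both situations (4) follows from the inequality $\phi(q)\le\beta$ for $(q,\beta)\in\Gamma$. $\square$

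## 4. Converse slope conditions

### 4.1. The nearly smooth case in Banach spaces

**Theorem 4.1.** *Let $\mathbb X,\mathbb Y$ be Banach spaces, let $C\subseteq\mathbb Y$ be closed and let $g(\bar x)\in C$. Suppose that:*

$(h_1)$ *$A:\mathbb X\to\mathbb Y$ is linear and bounded, and $\ell=\operatorname{lip}(g-A)(\bar x)$ is finite;*

$(h_2)$ *$2\ell<\sigma$.*

*Then the functionals (1) satisfy*
$$\rho_{\psi_\mu}\ge\mu-\ell>0,\qquad\forall\mu\in(\ell,\sigma-\ell).$$
*Consequently, for every $g$ which is Lipschitz near $\bar x$,*
$$\sigma-2\nu\le\rho\le\sigma.\tag{5}$$
*If $g$ is strictly differentiable at $\bar x$ and $A$ is its derivative, then $\sigma=\rho=\sup_{\mu>0}\rho_{\psi_\mu}$.*

**Proof.** Take $\ell'>\ell$ and $\sigma'<\sigma$ with $\mu+\ell'<\sigma'$. Choose $\epsilon>0$ so that, on $\mathrm B(\bar x,2\epsilon)$, the mapping $g-A$ is $\ell'$-Lipschitz and $\sigma'd_Z\le d_C\circ g$.

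Let $x\in\mathrm B(\bar x,\epsilon)\setminus Z$. There is $z\in Z$ with
$$\|z-x\|\le\|\bar x-x\|\qquad\text{and}\qquad(\mu+\ell')\|z-x\|<\sigma'd_Z(x).$$
For $u=z-x$ one has
$$d_C(g(x)+Au)\le\|g(x)+Au-g(z)\|\le\ell'\|u\|.$$
Therefore
$$\psi_\mu(g(x))\le(\mu+\ell')\|u\|<d_C(g(x)),\tag{6}$$
and Lemma 3.1 applies at $y=g(x)$. Since $\psi_\mu$ is $1$-Lipschitz,
$$\psi_\mu(g(x+v))\le\psi_\mu(g(x)+Av)+\ell'\|v\|$$
for small $v$. It follows that $|\nabla(\psi_\mu\circ g)|(x)\ge\mu-\ell'$. Letting $\ell'\downarrow\ell$ proves the first assertion.

The other assertions follow by letting $\mu\uparrow\sigma-\ell$ and using Proposition 2.2. The lower estimate in (5) is trivial if $\sigma\le2\nu$, and strict differentiability means that $\ell=0$. $\square$

In finite dimensions this yields an exact dual condition. Let $\partial$ denote the limiting subdifferential. Let $\mathcal N_\mu$ be the set of all limits of sequences $y_k^*\in\partial\psi_\mu(g(x_k))$, where $x_k\to\bar x$ and $x_k\notin Z$. It is a compact subset of the unit ball.

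**Corollary 4.2.** *Let $\mathbb X,\mathbb Y$ be Euclidean, let $C$ be closed, and let $g$ be continuously differentiable near $\bar x$, with $A=\mathrm Dg(\bar x)$. Then*
$$\sigma=\sup_{\mu>0}\ \inf_{y^*\in\mathcal N_\mu}\|A^*y^*\|.$$
*In particular, $S$ is calm at $(\mathbf 0,\bar x)$ if and only if $\mathcal N_\mu\cap\ker A^*=\varnothing$ for some $\mu>0$.*

**Proof.** If $|\nabla(\psi_\mu\circ g)|(x)<\gamma$ at a point $x$ near $\bar x$, then $x$ is a local minimizer of $\psi_\mu\circ g+\gamma\|\cdot-x\|$. The sum and chain rules [14, Theorem 10.6 and Corollary 10.9] give $y^*\in\partial\psi_\mu(g(x))$ with $\|\mathrm Dg(x)^*y^*\|\le\gamma$. Passing to the limit, one obtains
$$\inf_{y^*\in\mathcal N_\mu}\|A^*y^*\|\le\rho_{\psi_\mu}\le\sigma.$$

Conversely, let $0<\mu<\sigma$. By (6), $g(x)$ lies in the open set $\{\psi_\mu<d_C\}$ for all $x\notin Z$ near $\bar x$. By Lemma 3.1, every Fréchet subgradient $y^*$ of $\psi_\mu$ at a point of this set satisfies $\|A^*y^*\|\ge\mu$. This inequality passes to limiting subgradients and then to $\mathcal N_\mu$. $\square$

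**Example 4.3 (Sharpness of the lower estimate).** Let $0<\ell\le1/2$, $C=(-\infty,0]$ and $\bar x=(0,0)$. On the Euclidean plane define
$$g(t,s)=s-2\ell\min\{(s-t^2)_+,\ t^4\}.$$
Then $Z=\{s\le0\}$ and $|g(t,s)-s|\le t^2|s|$, so $\sigma=1$. The gradients of the three polynomial pieces tend to $(0,1)$, $(0,1-2\ell)$ and $(0,1)$ at the origin. Each piece is active on open sets arbitrarily near the origin, so $\nu=\ell$.

Let $\psi$ be any subdistance functional and let $\epsilon>0$. Every small $y>0$ is the value of $g$ at a point $x=(t,t^2+t^4/2)$ with $t>0$ small. Near $x$ the function $g$ is $(1-2\ell+\epsilon)$-Lipschitz, so
$$|\nabla(\psi\circ g)|(x)\le(1-2\ell+\epsilon)\,|\nabla\psi|(y).$$
Proposition 2.2, applied to the identity of $\mathbb R$, gives $\liminf_{y\downarrow0}|\nabla\psi|(y)\le1$. Hence $\rho_\psi\le1-2\ell+\epsilon$. Together with (5), this gives $\rho=1-2\ell=\sigma-2\nu$.

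**Remark 4.4.** $(r_1)$ Let $\vartheta$ be a locally Lipschitz objective function. If $\lambda\rho_\psi>\operatorname{lip}\vartheta(\bar x)$, the penalty function $\vartheta+\lambda\,\psi\circ g$ has positive slope at all infeasible points near $\bar x$. So every calm system $(\mathcal{CS})$ with strictly differentiable $g$ admits a distance-type penalty with no infeasible local minimizers near $\bar x$.

$(r_2)$ The norms $\|\cdot\|_\mu$ need not be smooth. For such norms and nonsmooth $g$, slopes cannot be estimated by testing one multiplier at a time. In particular, the exhauster criterion in [15, Theorem 4.4], which is not used here, fails as stated.

To see this, give $\mathbb Y=\mathbb R^2$ the maximum norm, and take $C=\mathbb R^2_-$, $\bar x=(0,0)$ and
$$g(t,s)=(t^2+2s-|s|,\ t^2-2s-|s|).$$
Then $d_C(g(t,s))=t^2+|s|$, so $\sigma=0$. If $s\ne0$, the only subgradient $y^*$ of $d_C$ near $g(t,s)$ gives $y^*\circ g=t^2+|s|$ locally. If $s=0\ne t$, the subgradients have the form $y^*=(\lambda,1-\lambda)$, and $y^*\circ g=t^2+(4\lambda-2)s-|s|$. In each case $y^*\circ g$ has derivative at most $-1$ in one of the directions $(0,\pm1)$. Thus the constant $\mathrm c^\uparrow$ of that theorem is at least $1$, although the system is not calm. The gap in the proof is that the descent direction depends on $y^*$.

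### 4.2. The piecewise affine case

A continuous mapping is *piecewise affine* if its domain is a finite union of convex polyhedra on each of which it is affine. For such mappings no restriction on $\nu$ is needed, although the conclusion is only qualitative.

**Theorem 4.5.** *Let $\mathbb X,\mathbb Y$ be Euclidean, let $g$ be piecewise affine, and let $C$ be a closed set containing $g(\bar x)$. The following assertions are equivalent:*

$(a_1)$ *$S$ is calm at $(\mathbf 0,\bar x)$;*

$(a_2)$ *$\rho_\psi>0$ for some subdistance functional $\psi$ for $C$.*

**Proof.** By Proposition 2.2, only $(a_1)\Rightarrow(a_2)$ needs proof. One may assume that $\bar x$ is not interior to $Z$. Both assertions are local, so after translations one may also assume that $g$ is as in Subsection 3.2. Take $K$ and $r$ from Lemma 3.2.

For $k=0,1,\dots$ consider the compact set
$$Y_k=\{y\in\mathrm B(\mathbf 0,r):\ 2^{-k-1}r\le d_C(y)\le2^{-k}r\}.$$
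These sets cover $\mathrm B(\mathbf 0,r)\setminus C$. Apply Lemma 3.3 with $M=k+1$ at each point of $Y_k$. Finitely many of the resulting open sets $\{\phi<3Kd_C\}$ cover $Y_k$. Retain the corresponding functions, and let $\Psi$ be the infimum of all the functions retained for all $k$.

Those retained for the index $k$ satisfy
$$\phi\ge(k+1)(d_C-3K2^{-k}r).$$
Near any point outside $C$, the right-hand side tends uniformly to $+\infty$ with $k$. So $\Psi$ is locally a finite minimum on $\mathbb Y\setminus C$, and is continuous and positive there. Therefore
$$\psi=\min\{d_C,\ \Psi/(3K)\}$$
is a subdistance functional. Its continuity at points of $C$ follows from $0\le\psi\le d_C$.

If $g(x)\in\mathrm B(\mathbf 0,r)\setminus C$, then $3K\psi(g(x))=\phi(g(x))$ for one of the retained functions, while $3K\psi\le\phi$ everywhere. Lemma 3.3$(a_2)$ gives $|\nabla(\psi\circ g)|(x)\ge1/(3K^2)$. $\square$

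### 4.3. The piecewise polynomial case

Here a mapping between Euclidean spaces is called *piecewise polynomial* if its components are obtained from polynomials with integer coefficients by finitely many sums, products, maxima and minima. Such mappings are locally Lipschitz and semialgebraic. The next theorem concerns the first value of $\nu$ not covered by Theorem 4.1.

The proof uses the Davis–Putnam–Robinson–Matiyasevich theorem [12]: for every recursively enumerable set $W\subseteq\mathbb N$ there is a polynomial $Q_0(a,\xi)$ with integer coefficients such that, for $a\in\mathbb N$, one has $a\in W$ if and only if $Q_0(a,\cdot)$ has an integer zero. The use of periodic functions to carry Diophantine problems into analysis goes back to Richardson [13]. For undecidable stability problems in control theory, see [2].

**Theorem 4.6.** *For every recursively enumerable set $W\subseteq\mathbb N$ there are Euclidean spaces $\mathbb X,\mathbb Y$ and a piecewise polynomial mapping $(a,x)\mapsto g_a(x)$ from $\mathbb R\times\mathbb X$ to $\mathbb Y$ with the following property. For every $a\in\mathbb N$ one has $g_a(\mathbf 0)=\mathbf 0$, and the system defined by $g_a$ and $C=\{\mathbf 0\}$ satisfies, at $\bar x=\mathbf 0$,*
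$$\sigma=1,\qquad\nu=\frac12,\qquad\rho=\begin{cases}0,&\text{if }a\in W,\\ 1,&\text{if }a\notin W.\end{cases}$$
*In particular, no algorithm decides whether a calm piecewise polynomial equation satisfies the slope condition for some subdistance functional.*

**Proof.** The last assertion follows by taking $W$ nonrecursive.

Put $Q(\zeta)=Q_0(a,\xi'-\xi'')$, where $\zeta=(\xi',\xi'')\in\mathbb R^N$. The parameter $a$ is omitted from the notation. If $a\in W$, then $Q$ has a zero with nonnegative integer coordinates. If $a\notin W$, it has no zero in $\mathbb Z^N$. Let $k\ge1$ bound the degree of $Q$ independently of $a$, and let $\widetilde Q(t,z)=t^kQ(z/t)$, which is a polynomial.

*Step 1: the mapping.* Write $x=(t,z,s)\in\mathbb R\times\mathbb R^N\times\mathbb R$. Let $e_0=\mathbf 0$, let $e_1,\dots,e_N$ be the canonical basis, and put
$$s_j=s_j(t)=t^2+(N+1-j)t^4,\qquad j=0,\dots,N+1.$$
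Define
$$\begin{aligned}
h(x)&=s-\min\{(s-t^2)_+,\ (N+1)t^4\},\\
\Lambda(x)&=\textstyle\sum_{j=0}^N(t^4-|s-s_j|)_+\,(z+te_j),\\
q(x)&=\min\big\{|s-s_0|,\dots,|s-s_N|,\ |s-s_{N+1}|+(4\widetilde Q(t,z)^2-t^{2k})_+\big\},\\
g(x)&=h(x)\,\big(1,\ t,\ \Lambda(x),\ q(x),\ q(x)z,\ q(x)s\big)\in\mathbb R^{2N+4}.
\end{aligned}$$
One has $Z=\{s=0\}$ and $|h(x)-s|\le(N+1)t^2|s|$. All entries of the last vector except the first vanish at $\mathbf 0$, so $\sigma=1$. Each component of $g$ except the first is a product of two locally Lipschitz functions vanishing at $\mathbf 0$, so it has Lipschitz modulus zero there. As in Example 4.3, it follows that $\nu=1/2$.

Call $x$ a *gate* if $t\ne0$ and $q(x)=0$. Writing $\zeta=z/t$, there are two kinds of gates, and each gate is given a *label*:

- $s=s_j$ with $0\le j\le N$, with label $\zeta+e_j$;
- $s=s_{N+1}$ and $|Q(\zeta)|\le1/2$, with label $\mathbf 0$.

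At a gate, $h=t^2$ and $\Lambda$ equals $t^5$ times the label. If $x\notin Z$, then $g(x)$ determines $t$, $\Lambda(x)$ and $q(x)$, and it determines $x$ when $q(x)\ne0$. Moreover, $t=0$ and $q(x)=0$ force $x\in Z$. Hence:

$(*)$ *two distinct points outside $Z$ have the same image if and only if they are gates with the same $t$ and the same label.*

*Step 2: if $a\in W$, then $\rho=0$.* Write a nonnegative integer zero of $Q$ as $n=e_{j_1}+\dots+e_{j_m}$, with $m\ge0$ and $1\le j_i\le N$. Put $j_{m+1}=N+1$ and extend $(j_i)$ with period $m+1$.

Suppose that $\rho_\psi>\gamma>0$ for some $\psi$, and let $\varphi=\psi\circ g$. For $t_0>0$ put $\epsilon=4t_0(\|n\|+2)/\gamma$. Fix $t_0$ so small that
$$2t_0^2/\gamma\le t_0/2,\qquad(m+1)\epsilon\le1,\qquad|Q|\le1/2\ \text{ on }\mathrm B(n,(m+1)\epsilon).$$
All points and balls used below lie within $K_3t_0$ of the origin, with $K_3$ independent of $t_0$ and of the number of steps. So one may also assume that in this region $|\nabla\varphi|>\gamma$ outside $Z$, that $\varphi\le\|g\|$, and that the functions $s-s_j(t)$ are $2$-Lipschitz.

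One now constructs gates $x_i$, with first coordinates $t_i$ and labels $\zeta_i$, such that
$$\|\zeta_i\|\le\|n\|+1,\qquad\gamma|t_i-t_0|\le\varphi(x_0)-\varphi(x_i).\tag{7}$$
Start with $x_0=(t_0,\mathbf 0,s_0(t_0))$, for which $\zeta_0=\mathbf 0$ and $\varphi(x_0)\le2t_0^2$. Given $x_{i-1}$, put
$$x'=(t_{i-1},\ t_{i-1}\zeta_{i-1},\ s_0(t_{i-1})).$$
By $(*)$, $\varphi(x')=\varphi(x_{i-1})$. Lemma 2.1, applied at $x'$ with $F=\{s\ge s_{j_i}(t)\}$, gives $x_i\in F$ with
$$\gamma\|x_i-x'\|\le\varphi(x_{i-1})-\varphi(x_i).\tag{8}$$
The second inequality in (7) follows, so $t_i\ge t_0/2$. The last coordinate of $x_i$ is then positive, so $\varphi(x_i)>0$. By Lemma 2.1, $x_i$ lies on the surface $s=s_{j_i}(t)$. Its middle coordinate $z_i$ satisfies
$$\|z_i/t_i-\zeta_{i-1}\|\le(1+\|\zeta_{i-1}\|)\,\|x_i-x'\|/t_i\le\epsilon.$$

For $i\le m$, it follows that $x_i$ is a gate whose label is within $i\epsilon$ of $e_{j_1}+\dots+e_{j_i}$. For $i=m+1$, the point $z_i/t_i$ is within $(m+1)\epsilon$ of $n$, so $x_i$ is a gate with label exactly $\mathbf 0$. The same argument then applies to every following period. Thus (7) persists and the construction continues indefinitely.

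Between $x'$ and $x_i$, the function $s-s_{j_i}(t)$ drops from $j_it_{i-1}^4\ge t_0^4/16$ to $0$. By (8),
$$\varphi(x_{i-1})-\varphi(x_i)\ge\gamma t_0^4/32$$
for every $i$. This contradicts $\varphi\ge0$.

*Step 3: if $a\notin W$, then $\rho=1$.* Now $|Q|\ge1$ on $\mathbb Z^N$. For $0<|t|\le1$, the gradient of $Q$ is bounded on $\mathrm B(\mathbf 0,2/|t|)$ by a constant times $|t|^{-k}$. The mean value theorem therefore gives $\eta>0$, independent of $t$, such that
$$\|\zeta\|\le1/|t|,\quad|Q(\zeta)|\le1/2\quad\Longrightarrow\quad\operatorname{dist}(\zeta,\mathbb Z^N)\ge\eta|t|^k.\tag{9}$$
For $\zeta\in\mathbb R^N$ define
$$R_t(\zeta)=-\sum_{j=1}^Nj\langle e_j,\zeta\rangle+\frac{3N^2}{|t|}\min\Big\{1,\ \frac{\operatorname{dist}(\zeta,\mathbb Z^N)}{\eta|t|^k}\Big\}.$$
Then $R_t(\mathbf 0)=0$ and $R_t(\zeta+e_j)=R_t(\zeta)-j$ for $0\le j\le N$. For $\|z\|\le1$ put
$$b=b(t,z)=t^4\big(R_t(z/t)-N-1\big).$$
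The sum occurring in $R_t(z/t)$ has absolute value at most $N^2/|t|$, and $N+1\le2N^2/|t|$. Hence $|b|\le4N^2|t|^3$. By (9), $b\ge0$ whenever $|Q(z/t)|\le1/2$.

Define $\varphi$ on $\{|t|\le1,\ \|z\|\le1\}$ as follows. If $t=0$ or $s\le0$, let $\varphi=|s|$. Otherwise let
$$\varphi=s+b\quad\text{for }s\ge s_N,\qquad\varphi=t^2+\min\{b,0\}\quad\text{for }s=s_{N+1}=t^2,$$
and interpolate affinely in $s$ on $[0,s_{N+1}]$ and on $[s_{N+1},s_N]$. The bound on $b$ gives
$$\big|\varphi(x)-|s|\big|\le4N^2|t|\,|s|.\tag{10}$$
In particular $\varphi$ is continuous, including at $t=0$.

For $t\ne0$ and $s>0$, the slopes of the three affine pieces, from the bottom up, are at least $1-4N^2|t|$, at least $1$, and equal to $1$. Moving $s$ towards $0$ therefore shows that
$$\liminf_{x\to\mathbf 0,\ x\notin Z}|\nabla\varphi|(x)\ge1.\tag{11}$$

At a gate of the first kind,
$$\varphi=s_j+b=t^2+t^4R_t(\zeta+e_j).$$
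At a gate of the second kind $b\ge0$, so $\varphi=t^2=t^2+t^4R_t(\mathbf 0)$. Thus the value of $\varphi$ at a gate depends only on $t$ and the label. By $(*)$, and since $\varphi=0$ on $Z$, the function $\varphi$ is constant on the fibres of $g$.

Fix $\theta\in(0,1)$. By (10) and Step 1, there is a closed ball $U$ about $\mathbf 0$ on which $\theta\varphi\le\|g\|$ and $\varphi$ vanishes only on $Z$. Since $U$ is compact, $\varphi|_U=\psi_0\circ g$ for a continuous function $\psi_0$ on $g(U)$. Extend $\psi_0$ to a nonnegative continuous function on $\mathbb Y$ by Tietze's theorem, and put
$$\psi(y)=\min\{\|y\|,\ \theta\psi_0(y)+d_{g(U)}(y)\}.$$
This is a subdistance functional for $\{\mathbf 0\}$, and $\psi\circ g=\theta\varphi$ on $U$. By (11), $\rho_\psi\ge\theta$. Letting $\theta\uparrow1$ and using Proposition 2.2 gives $\rho=1$. $\square$

**Remark 4.7.** Consider any condition on $g_a$ expressed by a first-order formula over the reals. This includes calmness itself and the usual conditions on slopes, directional derivatives and coderivatives. By the Tarski–Seidenberg theorem, such a condition holds on a semialgebraic set of parameters $a$, whose intersection with $\mathbb N$ is finite or cofinite. Taking for $W$ the set of even numbers, one sees that no condition of this kind characterizes the inequality $\rho>0$ for piecewise polynomial systems with $\nu=\sigma/2$. For $\nu<\sigma/2$ that inequality always holds, by Theorem 4.1.
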